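# Constant Speedup and Constant Amortized Migration for Arriving Real-Time Services on Divisible Edge Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Vehicular Edge Computing (VEC) system can react to new load by changing the resource shares of running services, which is cheap, or by migrating services, which requires initializing them again. We show that combining the two gives guarantees independent of the size of the system. We study an online Deadline-Constrained Task Offloading and Resource Allocation Problem (DOAP) in which tasks arrive and stay. A service may traverse any number of divisible resources, and its time on each is inversely proportional to its share. Changing shares is free and does not affect utility.

We give a deterministic algorithm, $\mathtt{BidShare}$, that meets all deadlines of deployed services on resources that are 11 times faster. After every arrival, its utility, net of all initialization costs paid, is at least the utility of any offline unit-speed solution minus 21 times that solution's initialization cost. If all $N$ tasks can be served at unit speed, it serves them all at speed $s\ge 11$ with at most $20e^{1-s/11}N$ migrations. Conversely, $4^{-s}N/8$ migrations can be necessary, and an algorithm that cannot change running shares needs speed $\Omega(\log N)$ to achieve $O(N)$ migrations. We also give guarantees at every speed above 1 when offloading is optional, and weaker guarantees with departures.

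## I. Introduction

In VEC, a vehicle subscribes to a service at a Roadside Unit (RSU) and offloads the jobs of a periodic task to it. Each job must be transmitted and processed before its deadline. When the resource demands of a service are fixed, choosing where to place it is the Deadline-constrained task Offloading Problem (DOP). DOAP also chooses the allocation, so time lost on a congested link can be recovered on a lightly loaded server.

Gao and Easwaran [1] give a $\frac14$-approximation for one scheduling cycle of DOAP and embed it in an online framework. That framework adjusts bandwidth allocations between cycles and offers two scheduling modes. *SchedAll* restarts every service in each cycle, while *SchedRemain* leaves running services in place. In their experiments, the first mode gives their algorithm more predicted utility, but the second gives it more measured utility, partly because it avoids re-initialization. Their approximation guarantee does not account for this cost.

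This raises the question of how much re-initialization an online scheduler needs in order to keep up with the offline optimum. The question becomes harder when a service uses many resources, such as an uplink, several backhaul links and a chain of servers. Moving one service then affects other services along its whole route.

We answer the question for arriving tasks on divisible resources, using the speedup analysis common in real-time scheduling. Under the model of Section III, our contributions are as follows.

- At speed 11, $\mathtt{BidShare}$ matches the optimal utility up to a constant multiple of the optimum's initialization cost (Theorem 3). The constants do not depend on the numbers of tasks, resources or stages. If offloading is optional, speed $1+\eta$ gives an $\Omega(\eta^3)$ fraction of a similar bound.
- When all tasks must and can be served, the optimal worst-case number of migrations per task is $2^{-\Theta(s)}$ as the speed $s$ grows (Theorems 3 and 5).
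- Both control mechanisms are necessary. Serving all tasks needs speed $\Omega(\log N)$ without migration. It also needs speed $\Omega(\log N)$ with $O(N)$ migrations if running shares cannot change (Theorems 5 and 6).
- Departures and channel changes can be handled when all present tasks must and can be served. Speed 22 and constant amortized migration suffice if task lifetimes are within a constant factor of a known value (Theorem 4).

Section II reviews earlier work, and Section III defines the problem. Section IV presents the control framework, and Section V gives the algorithm and its analysis. Section VI proves the lower bounds, and Section VII concludes.

## II. Related Works

Offline DOAP with two resources per RSU is a separable assignment problem. The framework of Fleischer *et al.* [2], combined with the single-knapsack scheme of Patt-Shamir and Rawitz [3], approximates it within $1-1/e-\epsilon$. For one resource per service, Shmoys and Tardos [4] obtain the optimal objective value with doubled capacity. Our main result is an online guarantee of the latter kind for any number of resources per service.

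With one resource per service and all tasks mandatory, our problem is online load balancing on unrelated machines with a known makespan bound. Without migration, the optimal ratio is logarithmic [5], [6], and the upper bound extends to routing [6]. Gupta, Kumar and Stein [7] obtained a doubly logarithmic ratio with constant amortized migration for restricted assignment.

The closest earlier work is by Krishnaswamy, Li and Suriyanarayana [8]. For unrelated machines, they achieve ratio $2+\epsilon$ with $O_\epsilon(\log N)$ migrations per task. They also achieve ratio $O(\log\log N/\log\log\log N)$ with $O(1)$ migrations per task. Bhattacharya *et al.* [9] maintain fractional solutions under general packing and covering constraints, with movement within a logarithmic factor of optimal. We know of no earlier bound in which both speed and amortized migration are constant when services use arbitrarily many resources.

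Feasibility in our model is a spectral-norm condition on a sum of rank-one matrices (see Lemma 1). A dimension-free *offline* bound is therefore to be expected from the theorem of Marcus, Spielman and Srivastava [10] and its recent algorithmic counterparts [11]–[13]. Those results do not bound the changes needed as vectors arrive. We do not use them. Our argument is elementary and relies on the vectors being nonnegative.

Several ingredients of our algorithm are classical. Square roots of demands appear in Kleinrock's capacity assignment [14] and in the offloading games of Jošilo and Dán [15]. Sharing in proportion to bids follows Kelly [16], and displacing earlier bidders follows Bertsekas [17]. Awerbuch *et al.* [18] use a quadratic potential for greedy assignment. Our analysis adds a potential that bounds the historical peaks of all prices by the bids that are still running.

## III. System Model and Problem Formulation

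The system has a finite set $\mathcal E$ of divisible resources, each with capacity normalized to 1. Tasks $n_1,\dots,n_N$ arrive one at a time. On arrival, task $n_i$ reveals a finite nonempty set $\mathcal L_i$ of service instances.

**Definition 1 (Service Instance).** A service instance $\ell$ has a utility $u(\ell)\ge0$, an initialization cost $w(\ell)>0$, and demands $a_{\ell e}\ge0$ for $e\in\mathcal E$, with $0<\sum_e a_{\ell e}\le1$.

The demand $a_{\ell e}$ is the time a job spends on $e$ when it owns the whole resource, divided by its deadline. An instance with total demand above 1 would miss its deadline at unit speed even when alone, so it is not listed. For example, the uplink in [1] has demand $\theta_i/(B_k\mu_{ik}\delta_i)$. Here $\theta_i$ is the input size, $B_k$ the number of resource blocks, $\mu_{ik}$ the rate per block, and $\delta_i$ the deadline.

**Definition 2 (Feasible Deployment).** A deployment $\mathcal S$ contains at most one instance of each task. It is *$s$-feasible* if there are shares $x_{\ell e}\ge0$, positive whenever $a_{\ell e}>0$, such that

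$$
\sum_{e:\,a_{\ell e}>0}\frac{a_{\ell e}}{x_{\ell e}}\le s\quad\forall \ell\in\mathcal S,
\qquad
\sum_{\ell\in\mathcal S}x_{\ell e}\le1\quad\forall e\in\mathcal E. \tag{1}
$$

These are the deadline and capacity constraints when every resource runs at speed $s$. For any function $f$ on instances, we write $f(\mathcal S)=\sum_{\ell\in\mathcal S}f(\ell)$.

Each task is either *mandatory* or *optional*. An optional task may run locally, with zero utility. A *reference deployment* $\mathcal Q$ is a 1-feasible deployment of arrived tasks that includes all arrived mandatory tasks. We assume that one always exists, which is automatic if every task is optional.

After each arrival, an online algorithm with speed $s$ must produce an $s$-feasible deployment that includes all arrived mandatory tasks. It pays $w(\ell)$ each time it *starts* an instance $\ell$. Stopping instances and changing shares are free. Tasks do not depart, except in Section V-C.

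Let $\mathcal S$ be the current deployment, and let $D$ be the total cost of all starts that have since been stopped. The algorithm's *net utility* is

$$u(\mathcal S)-w(\mathcal S)-D.$$

For mandatory tasks with unit costs, $D$ is the number of migrations.

**Problem Complexity.** Some speedup is needed even offline. Given a graph without isolated vertices, create a resource for each edge. For each vertex of degree $d$, create an optional task with unit utility and demand $1/d$ on each incident edge. At speed 1, this task needs the whole of each of its resources, so the 1-feasible deployments are exactly the independent sets. Approximating the optimal utility within a factor $N^{1-\epsilon}$ at speed 1 is therefore NP-hard for every $\epsilon>0$ [19].

## IV. Online Bidding and Share Control Framework

The framework uses two parameters $c,T>0$. Each instance $\ell$ is represented by the vector

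$$v_\ell=(\sqrt{a_{\ell e}})_{e\in\mathcal E}.$$

It is nonnegative and has Euclidean norm $\|v_\ell\|\le1$.

### A. Service Bidding

Every running instance holds a *bid* $y_\ell>0$, which stays fixed from its start until it is stopped. The *price vector* is

$$p=\sum_{\ell\in\mathcal S}y_\ell v_\ell .$$

*Starting a service.* Let $r_\ell$ be the value of $\langle v_\ell,p\rangle$ just before $\ell$ starts. Its bid must satisfy

$$y_\ell\ge r_\ell/c. \tag{2}$$

*Stopping a service.* Later starts raise the prices. An instance keeps its subscription as long as

$$\langle v_\ell,p\rangle\le Ty_\ell . \tag{3}$$

Instances that violate (3) are stopped one at a time, and $p$ is updated after each stop. Their tasks return to a request pool.

### B. Online Share Control

Fix $\beta\ge1$. Number the running instances $1,\dots,m$ in order of their latest start, and define

$$
P_j=\sum_{h\le j}y_hv_h,\qquad
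q_j=\Big(1-\frac1\beta\Big)P_j+\frac p\beta .
$$

On each resource $e$ that it uses, instance $j$ receives the share

$$x_{je}=\frac{y_jv_{je}}{(1+\ln\beta)\,q_{je}}. \tag{4}$$

For $\beta=1$ this is proportional sharing. A larger $\beta$ protects older services from later bids.

**Theorem 1.** *If every running instance satisfies (2) and (3), then the shares (4) satisfy (1) with*

$$s=(1+\ln\beta)\Big[(c+1)\Big(1-\frac1\beta\Big)+\frac T\beta\Big].$$

*Proof.* Consider a resource with $p_e>0$. Since $P_{je}\le p_e$, we have $q_{je}\ge\max\{P_{je},p_e/\beta\}$. With $P_0=0$, it follows that

$$
\sum_j\frac{y_jv_{je}}{q_{je}}
\le\sum_j\frac{P_{je}-P_{j-1,e}}{\max\{P_{je},p_e/\beta\}}
\le\int_0^{p_e}\frac{dt}{\max\{t,p_e/\beta\}}
=1+\ln\beta .
$$

This proves the capacity constraint.

When instance $j$ started, instances $1,\dots,j-1$ were already running with their present bids. All vectors are nonnegative, so $\langle v_j,P_{j-1}\rangle\le r_j\le cy_j$. Hence $\langle v_j,P_j\rangle\le(c+1)y_j$. Together with (3), this gives

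$$
\sum_{e:\,a_{je}>0}\frac{a_{je}}{x_{je}}
=(1+\ln\beta)\frac{\langle v_j,q_j\rangle}{y_j}\le s. \qquad\blacksquare
$$

It remains to choose instances so that stops are rare and utility is high.

## V. Bid-and-Share Algorithm

### A. Price Formulation

We use only the following property of a reference deployment's resource allocation.

**Lemma 1.** *If $\mathcal Q$ is 1-feasible, then $\sum_{\ell\in\mathcal Q}\langle v_\ell,z\rangle^2\le\|z\|^2$ for every $z\in\mathbb R^{\mathcal E}$.*

*Proof.* Let $x$ be feasible shares for $\mathcal Q$. By Cauchy–Schwarz,

$$
\langle v_\ell,z\rangle^2
\le\Big(\sum_{e:\,a_{\ell e}>0}\frac{a_{\ell e}}{x_{\ell e}}\Big)\Big(\sum_e x_{\ell e}z_e^2\Big)
\le\sum_e x_{\ell e}z_e^2 .
$$

Sum over $\ell\in\mathcal Q$ and apply the capacity constraints. ∎

We therefore treat $\langle v_\ell,p\rangle^2$ as the price of instance $\ell$.

### B. Bid-and-Share Algorithm (BidShare)

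Besides $c$, $T$ and $\beta$, fix parameters $\lambda>0$ and $K$. Define

$$
A=(1+\lambda)(2c+1),\qquad
\gamma=\lambda(2T-1)-A,\qquad
g(\ell)=u(\ell)-(A+1)w(\ell).
$$

We require

$$\gamma\ge1,\qquad K\ge\max\{1,A/c^2\}. \tag{5}$$

The basic setting is $c=9/2$, $T=11$ and $\beta=\lambda=K=1$.

**Algorithm 1: $\mathtt{BidShare}$, on the arrival of a task**

1. Add the task to the request pool.
2. While the pool is nonempty:
   - (a) Remove any task $n_i$ from the pool. Choose $\ell\in\mathcal L_i$ maximizing the *surplus* $g(\ell)-\langle v_\ell,p\rangle^2$.
   - (b) If $n_i$ is optional and this surplus is negative, run $n_i$ locally from now on. Otherwise, start $\ell$ with bid $y_\ell=\max\{r_\ell/c,\sqrt{Kw(\ell)}\}$ and update $p$.
   - (c) While some running instance violates (3), stop one such instance, update $p$, and add its task to the pool.
3. Assign shares by (4).

A *step* is either one execution of lines (a)–(b) or one stop. A task needs to know only the prices of resources it can access. A resource computes its shares from the bids it holds.

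**Time Complexity.** For explicitly listed instances, each step takes a number of arithmetic operations (including square roots) that is linear in the input size. The number of steps is $N$ plus twice the number of stops. Theorem 2 bounds the number of stops by $N(u_{\max}+(A+1)w_{\max})/w_{\min}$, so the algorithm is pseudo-polynomial in general. For mandatory tasks with zero utilities and unit costs, Theorem 3(b) gives at most $41N$ steps in total.

The difficulty in the analysis is that prices both rise and fall, so different tasks decide at different prices. Let $\bar p_e$ be the largest value that $p_e$ has taken so far. The vector $\bar p$ dominates every price vector that any task has seen. Its coordinates may have peaked at different times, but the running bids still bound its norm.

Let $Y_{\rm run}=\sum_{\ell\in\mathcal S}y_\ell^2$, and let $Y_{\rm stop}$ be the sum of squared bids over all starts that have since been stopped.

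**Lemma 2.** *After every step, $\|\bar p\|^2+\gamma Y_{\rm stop}\le A\,Y_{\rm run}$.*

*Proof.* Consider the potential $\Phi=\|\bar p\|^2+\lambda\|p\|^2$, which is initially zero.

A start replaces $p$ by $p'=p+y_\ell v_\ell$. By (2),

$$\|p'\|^2-\|p\|^2=2y_\ell r_\ell+y_\ell^2\|v_\ell\|^2\le(2c+1)y_\ell^2 .$$

For each resource we have $0\le p_e\le\bar p_e$ and $p_e\le p'_e$, and therefore

$$\max\{\bar p_e,p_e'\}^2-\bar p_e^2\le (p_e')^2-p_e^2 .$$

Thus $\|\bar p\|^2$ increases by no more than $\|p\|^2$ does, and $\Phi$ increases by at most $Ay_\ell^2$.

A stop leaves $\bar p$ unchanged. The stopped instance violates (3), so $\|p\|^2$ decreases by

$$2y_\ell\langle v_\ell,p\rangle-y_\ell^2\|v_\ell\|^2>(2T-1)y_\ell^2 .$$

Summing over all steps gives

$$
\|\bar p\|^2\le\Phi\le A(Y_{\rm run}+Y_{\rm stop})-\lambda(2T-1)Y_{\rm stop}
=AY_{\rm run}-\gamma Y_{\rm stop}. \qquad\blacksquare
$$

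**Theorem 2.** *Assume (5), and assume that $K=1$ or that all tasks are optional. Then $\mathtt{BidShare}$ terminates on every arrival, with $D\le N(u_{\max}+(A+1)w_{\max})$. After each arrival, every reference deployment $\mathcal Q$ satisfies*

$$K\big[u(\mathcal S)-w(\mathcal S)-\gamma D\big]\ \ge\ u(\mathcal Q)-(A+1)w(\mathcal Q). \tag{6}$$

*Proof.* Consider the state after any step. Call an arrived task *settled* if it is not in the pool. Let $\mathcal Q'$ be the restriction of $\mathcal Q$ to settled tasks, and put $Z=\sum_{\ell\in\mathcal S}r_\ell^2$.

Credit each settled task with the surplus of its latest decision. This is $g(\ell)-r_\ell^2$ if the task runs instance $\ell$, and zero if it runs locally. There are two cases.

- If $\mathcal Q'$ contains an instance $\ell^*$ of the task, then $\ell^*$ was available at that decision, when prices were at most $\bar p$. The credit is therefore at least $g(\ell^*)-\langle v_{\ell^*},\bar p\rangle^2$.
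- Otherwise the task is optional, and its credit is nonnegative by line (b).

Summing the credits and applying Lemma 1 with $z=\bar p$ gives

$$g(\mathcal S)-Z\ \ge\ g(\mathcal Q')-\|\bar p\|^2 . \tag{7}$$

Every bid satisfies $Kw(\ell)\le y_\ell^2\le r_\ell^2/c^2+Kw(\ell)$. Hence $Y_{\rm stop}\ge KD$ and $Y_{\rm run}\le Z/c^2+Kw(\mathcal S)$. Lemma 2 and (5) then give

$$\|\bar p\|^2\le KZ+AKw(\mathcal S)-\gamma KD .$$

Substituting into (7),

$$g(\mathcal Q')\le g(\mathcal S)+(K-1)Z+AKw(\mathcal S)-\gamma KD .$$

We have $(K-1)Z\le(K-1)g(\mathcal S)$. This is immediate if $K=1$. If all tasks are optional, it holds because every credit is nonnegative. Consequently,

$$
g(\mathcal Q')\le K\big[g(\mathcal S)+Aw(\mathcal S)-\gamma D\big]
=K\big[u(\mathcal S)-w(\mathcal S)-\gamma D\big]. \tag{8}
$$

Since $g(\mathcal Q')\ge-(A+1)Nw_{\max}$ and $K,\gamma\ge1$, inequality (8) gives the stated bound on $D$ after every step. Each stop adds at least $w_{\min}$ to $D$, so there are finitely many stops and the pool empties. At that point $\mathcal Q'=\mathcal Q$, and (8) is (6). ∎

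Theorems 1 and 2 yield our main result.

**Theorem 3.** *In the arrival-only model of Section III, $\mathtt{BidShare}$ with suitable parameters has the following guarantees after every arrival, for every reference deployment $\mathcal Q$.*

*(a) For any $s\ge11$, it maintains an $s$-feasible deployment with*

$$u(\mathcal S)-w(\mathcal S)-e^{s/11-1}D\ \ge\ u(\mathcal Q)-21\,w(\mathcal Q).$$

*(b) Suppose in addition that all tasks are mandatory, utilities are zero, and all instances of $n_i$ have the same cost $w_i$. Then*

$$D\le20\,e^{1-s/11}\sum_i w_i ,$$

*where the sum is over arrived tasks.*

*(c) If all tasks are optional, then for any $0<\eta\le1$ it maintains a $(1+\eta)$-feasible deployment with*

$$u(\mathcal S)-w(\mathcal S)-D\ \ge\ \frac{\eta^3}{72}\Big[u(\mathcal Q)-\frac6\eta\,w(\mathcal Q)\Big].$$

*Proof.* For (a), take

$$\beta=e^{s/11-1},\qquad c=\tfrac92,\qquad T=\tfrac{11}2(\beta+1),\qquad\lambda=K=1 .$$

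Then $A=20<c^2$ and $\gamma=11\beta-10\ge\beta\ge1$, so (5) holds. The speed in Theorem 1 is

$$(1+\ln\beta)\Big[\frac{11}2\Big(1-\frac1\beta\Big)+\frac{11}2\Big(1+\frac1\beta\Big)\Big]=11(1+\ln\beta)=s .$$

The utility bound follows from (6) and $\gamma\ge\beta$.

Part (b) follows from (a), because $w(\mathcal S)=w(\mathcal Q)=\sum_iw_i$.

For (c), take

$$\beta=1,\qquad c=\eta/4,\qquad T=1+\eta,\qquad\lambda=2/\eta,\qquad K=72/\eta^3 .$$

Then $A=(2+\eta)^2/(2\eta)\le9/(2\eta)$ and $\gamma=2-\eta/2\ge1$. It follows that $A/c^2\le K$ and $A+1\le6/\eta$. Theorem 1 gives speed $1+\eta$, and (6) gives the utility bound. ∎

For example, if $w(\ell)\le\epsilon\,u(\ell)$ for every instance, the net utility at speed 11 is always at least $1-21\epsilon$ times the optimal offline utility.

**Discussion.** Theorem 3(a) also applies to two other latency models.

*Profiled execution times.* Suppose the normalized time of an instance on resource $e$ is $f_e(x)$, where $f_e$ is nonincreasing and $xf_e(x)$ is nondecreasing. As in [1], let each instance specify nominal shares $x^\circ_e\le1$ with $\sum_ef_e(x_e^\circ)\le1$, and let it earn its listed utility. Set $a_{\ell e}=x_e^\circ f_e(x_e^\circ)$. Every deployment whose nominal shares fit is then 1-feasible. Moreover, $f_e(x)\le f_e(x_e^\circ)+a_{\ell e}/x$ for every share $x$. The guarantee therefore holds at speed $s+1$.

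*The problem of [1].* There, an instance has integer allocations on two resources and an arbitrary allocation-dependent utility. Let $x_e^\circ$ be its normalized allocations, and set $a_{\ell e}=x_e^\circ/2$. Feasible solutions are again 1-feasible, and (1) implies $x_e^\circ\le2s\,x_{\ell e}$. The listed allocations thus fit unchanged into $2s$ times the capacities. By Theorem 6, no constant factor allows unchanged allocations when services use many resources.

### C. Departures and Channel Changes

We now allow tasks to depart. A change in channel quality is modeled as a departure followed by an arrival with new demands. Let $N$ count all arrivals.

**Theorem 4.** *Suppose that all tasks are mandatory and that the tasks present at any one time have a 1-feasible deployment.*

*(a) If every task stays for between $\tau$ and $\kappa\tau$ time units, with $\tau$ known, then speed 22 and $21(\kappa+2)N$ starts suffice.*

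*(b) For arbitrary lifetimes, known $N$ and any integer $h\ge1$, speed $11h$ and $21h(N^{1/h}+1)N$ starts suffice.*

*Proof.* We use Theorem 3(b) with unit costs and $s=11$, which allows at most 21 starts per task on average.

(a) Divide time into cycles $[j\tau,(j+1)\tau)$. Any task present during a cycle is present at time $j\tau$ or at time $(j+1)\tau$. The tasks of a cycle thus split into two sets, each with a 1-feasible deployment. Giving each set half of every resource shows that they have a joint 1-feasible deployment once all demands are halved.

In each cycle, run $\mathtt{BidShare}$ afresh on the halved demands, keeping departed tasks as placeholders until the cycle ends. The resulting deployment is 22-feasible for the true demands. Each task takes part in at most $\kappa+2$ cycles.

(b) We use the layering method of Bentley and Saxe [20]. Let $b=\lfloor N^{1/h}\rfloor+1$, and write the number of arrivals so far in base $b$ as $\sum_{j<h}d_jb^j$. Layer $j$ is responsible for $d_jb^j$ consecutive arrivals, with older arrivals in higher layers. Each layer owns a $1/h$ fraction of every resource.

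On an arrival, let $j$ be the highest digit that changes. Layer $j$ absorbs the new task and all lower layers. It is rebuilt by running $\mathtt{BidShare}$ on those of its tasks that are still present, which have a 1-feasible deployment by assumption. A departing task is simply removed.

Each layer is 11-feasible on its own, so speed $11h$ suffices. Layer $j$ is rebuilt at most $N/b^j$ times, each time with fewer than $b^{j+1}$ tasks. It therefore makes at most $21bN$ starts. ∎

Some restriction on lifetimes is needed for constant migration. With arbitrary departures, a constant load ratio $s$ requires $N^{\Omega(1/s)}$ amortized migrations even with one resource per service [8, Appendix C]. Part (b) matches this up to the constant in the exponent.

## VI. Lower Bounds

We return to the arrival-only model. Both bounds hold for randomized algorithms with unlimited computation. All tasks are mandatory with unit costs, and every constructed sequence has a reference deployment.

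### A. Necessity of Migration

The first bound follows from the halving construction of Azar, Naor and Rom [5].

**Theorem 5.** *For every $s\ge1$ and infinitely many $N$, there is a random sequence of $N$ tasks on which every online algorithm with speed $s$ has $\mathbb E[D]\ge4^{-s}N/8$.*

*Proof.* Let $k=\lceil2s\rceil+2$, and let $H_0$ be a set of $2^k$ resources. For $j=0,\dots,k-1$, let $H_{j+1}$ be a uniformly random half of $H_j$. In phase $j$, release $2^{k-j-1}$ tasks, each of which may use any one resource of $H_j$ with demand 1. Placing them on distinct resources of $H_j\setminus H_{j+1}$ gives a reference deployment.

Just after its arrival is handled, a task of phase $j$ is on the single resource of $H_k$ with probability $2^{j-k}$. In expectation, $k/2$ tasks are placed there in this way. At most $s$ of them can remain there, so $\mathbb E[D]\ge k/2-s\ge1$.

The construction has fewer than $2^k\le8\cdot4^s$ tasks. Repeating it independently on disjoint resources proves the theorem. ∎

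A single copy shows that an algorithm without migration needs speed $\Omega(\log N)$.

### B. Necessity of Share Control

Call an algorithm *frozen* if it may choose any shares when it starts an instance, but can change them only by stopping and restarting it.

**Theorem 6.** *Let $\rho,k\ge1$ be integers, and let $N=k(16\rho)^k$. There is a random sequence of $N$ tasks on which every frozen online algorithm making at most $\rho N$ starts in expectation needs speed $s\ge k/(64\rho)$. For fixed $\rho$, this is $\Omega(\log N)$.*

*Proof.* We run many halving constructions in series, so that each task takes part in more of them than its restarts can repair.

**Construction.** Put $R=16\rho$ and take a complete $R$-ary tree of depth $k$. Call its leaves *stages*. Each stage $t$ has its own set $H_0^t$ of $2^k$ parallel links. Independently for each stage, choose $H^t_0\supset H^t_1\supset\dots\supset H^t_k=\{e_t\}$ by repeated uniform halving. For $0\le j<k$, let

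$$m_j=R^{k-j},\qquad b_j=2^{k-j-1}/m_j\le1 .$$

Visit the internal nodes in preorder. A node of depth $j$ releases $m_j$ tasks. Each of them must use one link of $H_j^t$ in each of the $m_j$ stages $t$ below the node, with demand $b_j/m_j$ on every chosen link. In total, $kR^k=N$ tasks are released.

For a reference deployment, spread the tasks of the node evenly over $H^t_j\setminus H^t_{j+1}$ in each stage, with share $b_j$. This is possible because $2^{k-j-1}$ divides $m_j$. Every link has total share at most 1, and every task has normalized delay exactly 1.

**Good pairs.** The *window* of a non-root internal node opens just before its first task is revealed. It closes when the last task of its subtree has been handled. The window of a leaf is the instant just after its parent's tasks have been handled.

Consider a task $i$ released by a node of depth $j$, and a stage $t$ below that node. Let $\nu$ be the child of that node whose subtree contains $t$. When the window of $\nu$ opens, task $i$ uses some link $e_{it}$ in stage $t$. Call the pair $(i,t)$:

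- *thin* if the share of $i$ on $e_{it}$ at that moment is below $b_j/(Rs)$;
- *disturbed* if $i$ is restarted during the window of $\nu$;
- *good* if it is neither thin nor disturbed.

A stage with share below $b_j/(Rs)$ contributes more than $Rs/m_j$ to the delay in (1). Each start of $i$ therefore accounts for at most $m_j/R$ thin pairs. Each start also disturbs at most one child's window, which covers $m_j/R$ stages.

Choose $i$ uniformly among all tasks, and then $t$ uniformly among its stages, independently of everything else. The expected number of starts of $i$ is at most $\rho$, so

$$\Pr[\text{thin}]\le\frac\rho R=\frac1{16},\qquad\Pr[\text{disturbed}]\le\frac1{16}.$$

**Load on the final links.** Define $X_{it}=2^{k-j}\,\mathbf 1[e_{it}=e_t]$. Condition on the history at the opening of the window of $\nu$. The links $e_t$ for the stages in the subtree of $\nu$ are then independent and uniform in the sets $H^t_j$. The links $e_{it}$ and the thin pairs for these stages are already determined. Hence

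$$\mathbb E\big[X_{it}\mathbf 1[\text{not thin}]\big]=\Pr[\text{not thin}]\ge\tfrac{15}{16}.$$

Let $\bar X_{i\nu}$ be the average of $X_{it}$ over these $R^{k-j-1}$ stages. By the same conditional independence,

$$\mathbb E[\bar X_{i\nu}^2]\le1+2^{k-j}/R^{k-j-1}\le3 .$$

Whether a pair is disturbed depends on $t$ only through $\nu$. Cauchy–Schwarz therefore gives

$$
\mathbb E\big[X_{it}\mathbf 1[\text{disturbed}]\big]
=\mathbb E\big[\bar X_{i\nu}\mathbf 1[\text{disturbed}]\big]
\le\sqrt{3/16}<\tfrac7{16}.
$$

Subtracting,

$$\mathbb E\big[X_{it}\mathbf 1[\text{good}]\big]\ge\tfrac12 . \tag{9}$$

**Capacity.** The window of leaf $t$ lies within the windows of all its non-root ancestors. At that instant, every task $i$ with $(i,t)$ good and $e_{it}=e_t$ still holds a share of at least $b_j/(Rs)$ on $e_t$. The values $b_j$ of these tasks therefore sum to at most $Rs$.

The pair $(i,t)$ is chosen with probability $1/(Nm_j)$, and $2^{k-j}/m_j=2b_j$. Summing over the $R^k$ stages gives

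$$\mathbb E\big[X_{it}\mathbf 1[\text{good}]\big]\le\frac{R^k\cdot2Rs}{N}=\frac{2Rs}k .$$

With (9), this yields $s\ge k/(4R)=k/(64\rho)$. ∎

On the same sequences, $\mathtt{BidShare}$ needs only speed 11 and $21N$ starts.

## VII. Conclusion

For tasks that arrive and stay on divisible resources, share control and occasional migration together give constant-speedup guarantees, however many resources a service uses. When all tasks must and can be served, the optimal number of migrations per task decreases exponentially with the speed. Share control alone needs logarithmic speed, and so does constant amortized migration alone.

We do not claim that the constant 11 is optimal, and the exponents in Theorems 3 and 5 differ by a constant factor. It remains open to find the smallest speed that allows constant amortized migration, and to determine whether it approaches 1 when all demands are small.
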